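\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\op}{o_{\P}(1)}
\newcommand{\eps}{\varepsilon}

\title{Revenue Guarantees for Conformal Online Auctions:\\
A Counterexample and Short Proofs of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Online platforms must often set reserve prices without knowing how bidders' values are distributed. The Conformal Online Auction Design (COAD) of Han and Dai uses conformal lower prediction bounds for this purpose, and its main theorem compares the resulting revenue with the maximum expected welfare. We show that this theorem is false as stated, so it has no proof at full strength. For every miscoverage level and every number of bidders, the revenue can be an arbitrarily small fraction of the claimed bound, even with a perfect regression estimate. We then prove the claimed inequality, with no remainder term and with probability tending to one, in three settings. It holds at every level when the error is continuous and independent of the bidder's features. It holds at all sufficiently small levels when the error is not identically zero. Finally, it holds under exactly the original assumptions if the mechanism is calibrated at level $1/\log n$. The proofs are short because they follow the bidder with the largest conditional mean instead of the bidder with the largest value.
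\end{abstract}

\noindent{\it Keywords:} Conformal prediction; Counterexample; Reserve price; Revenue guarantee.

\section{Introduction}\label{sec:intro}

Reserve prices are a basic tool for raising auction revenue, and the classical theory computes them from known value distributions \cite{myerson}. An e-commerce platform typically has only past bids and bidder features. Han and Dai \cite{handai} proposed COAD for this setting. It is a second-price auction in which each bidder's reserve is the lower end of a conformal prediction interval for her value.

Their main result \cite[Section 5.2, Theorem 3]{handai} asserts that, for every miscoverage level $\alpha\in(0,1)$,
\begin{equation}\label{eq:claim}
R\ \ge\ (1-\alpha)(1-\lambda)W+O_{\P}\big(n^{-\min\{\tau,1/2\}}\big),
\qquad \lambda=\frac{C+S^*}{W}.
\end{equation}
Here $R$ is the expected revenue given the data, $W$ is the expected largest value, $C$ bounds the regression error, $S^*$ is the half-length of the interval, and $n^{-\tau}$ is the estimation rate. The leading term equals $(1-\alpha)(W-C-S^*)$.

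Our aim was a simpler proof of \eqref{eq:claim}. We do not achieve this in the stated generality, because the statement is false. The interval misses a fraction $\alpha$ of the bidders, but those bidders can hold almost all of the welfare. We obtain three results instead.

First, Theorem \ref{thm:counter} refutes \eqref{eq:claim} for every $\alpha$ and every number of bidders. It also shows that no positive constant depending only on these two parameters can replace $1-\alpha$.

Second, Lemma \ref{lem:key} gives a finite-sample form of \eqref{eq:claim} with one additional term. Its proof takes a few lines. The bidder with the largest conditional mean is determined by the features, so selecting her does not change the conditional law of her value. Theorem \ref{thm:main} then yields \eqref{eq:claim} for the unchanged mechanism under independent continuous errors, and also for small $\alpha$ whenever $C>0$.

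Third, Theorem \ref{thm:vanish} changes only the calibration level, to $1/\log n$. With no further assumption the revenue is then at least $W-C-\op$, which implies the bound \eqref{eq:claim} for every $\alpha$.

The argument in \cite{handai} conditions on the identity and the coverage of the highest bidder, and it imports a coverage rate from \cite{gibbs}. Our proofs do neither. They use no lemma of \cite{handai}, and the facts they need about the intervals follow from the inequalities of Markov and Chebyshev.

Sections \ref{sec:model} and \ref{sec:coad} recall the model and the mechanism. Section \ref{sec:analysis} states the results, Section \ref{sec:related} credits earlier work, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Auction Model with Features}\label{sec:model}

\subsection{Data and Assumptions}

A draw $(x,z,v)\sim P$ consists of a bidder feature $x$, an item feature $z$ from a finite set, and an integrable value $v\ge0$. Put $\mu(x,z)=\E[v\mid x,z]$ and $\eps=v-\mu(x,z)$. The historical data $\D$ consist of $n$ training points and $n$ calibration points. The training points produce an estimator $\hat\mu_n$, and $\Delta_n=\hat\mu_n-\mu$. The assumptions of \cite{handai} are as follows.

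\begin{assumption}[Historical data]\label{a:iid}
The points of $\D$ are independent draws from $P$.
\end{assumption}

\begin{assumption}[Bounded error]\label{a:bounded}
$C:=\operatorname{ess\,sup}|\eps|$ is finite.
\end{assumption}

\begin{assumption}[New bidders]\label{a:new}
Given that the new item has feature $\tilde z$, the new bidders $(x_i,v_i)$, $1\le i\le m$, are independent draws from $P(\,\cdot\mid z=\tilde z)$ and are independent of $\D$.
\end{assumption}

\begin{assumption}[Estimation]\label{a:est}
$\E[\Delta_n(x,z)^2]=O(n^{-2\tau})$ for some $\tau>0$.
\end{assumption}

\subsection{Revenue Objective}

Fix $m\ge1$ and an item feature $\tilde z$ of positive probability, and drop $\tilde z$ from the arguments of functions. We write $\E_*$ and $\P_*$ for averages over new bidders for this item, with $\D$ held fixed. Inside them, $(x,v)$ denotes one such bidder. If $p$ is the sale price, with $p=0$ when there is no sale, then
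\[
R=\E_*\,p,\qquad W=\E_*\max_{i\le m}v_i .
\]
Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one over $\D$. Assumption \ref{a:est} and Markov's inequality give
\begin{equation}\label{eq:delta}
\E_*|\Delta_n(x)|=\op .
\end{equation}

\section{The Conformal Auction}\label{sec:coad}

\subsection{The Mechanism}

Bidder $i$ faces the reserve $r_i=r(x_i)$, where $r(x)=(\hat\mu_n(x)-S^*)^+$. She \emph{qualifies} if her bid is at least $r_i$. The highest qualified bidder wins and pays the maximum of her reserve and the other qualified bids.\footnote{This is the lowest winning bid, which is the payment described in \cite{handai} and used in its proofs. The infimum displayed there, read literally, would charge a sole qualified bidder nothing. Our counterexamples apply to either reading. COAD also keeps the item when the highest qualified bid is zero, which does not affect revenue.} The winner pays a threshold that does not depend on her own bid, so truthful bidding is dominant and individually rational. We therefore identify bids with values.

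We need two facts about the price:
\begin{equation}\label{eq:price}
p\ge r_i\ \text{ if $i$ qualifies},\qquad
p\ge\min\{v_i,v_j\}\ \text{ if $i\ne j$ both qualify}.
\end{equation}
Both hold because a winner pays at least her reserve, while a qualified bidder $i$ who does not win forces $p\ge v_i\ge r_i$.

\subsection{The Prediction Intervals and Their Properties}

Suppose that $n'$ calibration points have item feature $\tilde z$, and give each the score $|v-\hat\mu_n(x)|$. The half-length is
\begin{equation}\label{eq:S}
S^*=\text{the $k$th smallest of these scores},\qquad k=\lceil(1-\alpha)(n'+1)\rceil .
\end{equation}
Han and Dai define $S^*$ through a dual linear program, and Appendix \ref{app:dual} checks that the definitions agree. If $k>n'$, then $S^*=\infty$. At all levels considered below this event has vanishing probability, and we work on its complement.

\begin{proposition}\label{prop:cover}
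Let Assumptions \ref{a:iid}--\ref{a:est} hold. If $\alpha$ is fixed or $\alpha=1/\log n$, then $\P_*(v<r(x))\le\alpha+\op$. If $\alpha=1/\log n$, then also $S^*\le C+\op$.
\end{proposition}

\noindent
The first bound is the usual split conformal guarantee. It limits the proportion of excluded bidders and says nothing about their values.

\section{Analysis of Revenues}\label{sec:analysis}

\subsection{Failure of the Stated Guarantee}

The following example is the quickest way to see the problem.

\begin{example}\label{ex:simple}
Take one item type, $v=x$ uniform on $[0,1]$, and $\hat\mu_n(x)=(1+1/n)x$. Assumptions \ref{a:iid}--\ref{a:est} hold with $C=0$ and $\tau=1$. The score of a point is $x/n$, so $nS^*\to1-\alpha$ in probability. A bidder qualifies exactly when $v\le nS^*$. For $m=1$,
\[
R\le\int_0^{nS^*}v\,dv\ \longrightarrow\ \frac{(1-\alpha)^2}{2},
\]
whereas the right side of \eqref{eq:claim} tends to $(1-\alpha)/2$.
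\end{example}

\noindent
The example contradicts two steps of the proof in \cite[Appendix C.4]{handai}. One step gives the highest bidder the qualification probability of a typical bidder. Here these probabilities tend to $(1-\alpha)^m$ and $1-\alpha$. The other step asserts that conditioning on qualification cannot lower the expected highest value. Here, for $m=1$, it lowers the mean from $1/2$ to $(1-\alpha)/2$ in the limit.

The failure does not depend on a biased estimator or on $C=0$.

\begin{theorem}\label{thm:counter}
For every $\alpha\in(0,1)$, $m\ge1$ and $\delta>0$, there is a distribution $P$ with bounded values, $0<C\le1$ and $W\ge3$ that has the following property. Under Assumptions \ref{a:iid} and \ref{a:new}, for every estimator satisfying Assumption \ref{a:est}, including $\hat\mu_n=\mu$, with high probability
\[
R\le\delta\qquad\text{and}\qquad W-C-S^*\ge1 .
\]
\end{theorem}

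\noindent
Any $\delta<1-\alpha$ contradicts \eqref{eq:claim}, even if its remainder is weakened to $\op$. The same distribution refutes the bound $R\ge W-2C-\sup|\Delta_n|+O_{\P}(n^{-\tau})$ of \cite[Corollary 1]{handai}.

\subsection{Corrected Revenue Guarantees}

Define
\[
q(x)=\P_*\big(v\ge r(x)\mid x\big),\qquad \gamma=C-\E_*\max_{i\le m}\eps_i\ \ge 0 .
\]
The number $\gamma$ does not depend on $\D$. It is positive when $C>0$, because the errors are independent with mean zero and hence are all nonpositive with positive probability.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{a:bounded} and \ref{a:new}, for every data set with $S^*<\infty$ and every $\rho\in[0,1]$,
\[
R\ \ge\ \rho\,(W-C-S^*+\gamma)-m\,\E_*|\Delta_n(x)|-m\,\E_*\big[\mu(x)\,(\rho-q(x))^+\big].
\]
\end{lemma}

\noindent
For $\rho=1-\alpha$, the last term is what \eqref{eq:claim} omits. It measures the shortfall in the qualification probability at each feature, weighted by the mean value there. When this term is small, the margin $\rho\gamma$ absorbs it together with all sampling errors, so no rates need to be tracked.

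\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:iid}--\ref{a:est} hold, let $\alpha\in(0,1)$, and suppose that one of the following is true.
\begin{enumerate}
\item[(a)] Given $z=\tilde z$, the error $\eps$ is independent of $x$ and has no atoms.
\item[(b)] $C>0$ and $\alpha\le\alpha_0$, where $\alpha_0>0$ is a constant determined by $P$, $\tilde z$ and $m$.
\end{enumerate}
Then $R\ge(1-\alpha)(W-C-S^*)$ with high probability. In particular, \eqref{eq:claim} holds.
\end{theorem}

\noindent
Condition (a) is weaker than the noise assumption in the first version of the COAD paper \cite[Assumption 2]{handai1}, which also required a smooth symmetric density. Example \ref{ex:simple} shows that the condition on atoms in (a) and the condition $C>0$ in (b) cannot be dropped. Theorem \ref{thm:counter} shows that $\alpha_0$ must depend on $P$.

A different choice of $\rho$ gives a guarantee at every level without independence.

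\begin{corollary}\label{cor:all}
Under Assumptions \ref{a:iid}--\ref{a:est} with $C>0$, for every $\alpha\in(0,1)$,
\[
R\ \ge\ \frac{S^*}{S^*+C}\,(W-C-S^*)-\op .
\]
\end{corollary}

\subsection{Improving Revenue by Recalibration}

The platform chooses the calibration level, and letting it decrease slowly removes every additional hypothesis.

\begin{theorem}\label{thm:vanish}
Let $R^\circ$ be the expected revenue, given $\D$, of COAD calibrated at level $1/\log n$. Under Assumptions \ref{a:iid}--\ref{a:est},
\[
R^\circ\ \ge\ W-C-\op .
\]
Consequently, for each $\alpha\in(0,1)$, with high probability $R^\circ\ge(1-\alpha)(W-C-s)$ for all $s\ge0$.
\end{theorem}

\noindent
Thus $R^\circ$ satisfies \eqref{eq:claim} for every $\alpha$, whether $S^*$ there is computed at level $\alpha$ or at level $1/\log n$. The mechanism needs no knowledge of $C$ or $\tau$. The loss $C$ cannot be reduced in general. If a single featureless bidder has value $2C$ or $4C$ with equal probability, then $W=3C$ and no reserve earns more than $2C$.

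\section{Related Works}\label{sec:related}

\noindent\textbf{Conformal auctions.}
The model, the mechanism and the form of \eqref{eq:claim} are due to Han and Dai \cite{handai}. So is the idea of bounding the price below by one qualified bidder's reserve, which Lemma \ref{lem:key} applies to a different bidder. Their first version \cite{handai1} already states a constant-fraction guarantee under independent errors, and we claim no priority for a guarantee of that kind. Our counterexamples concern the revised arXiv version. We know of no other proof of \eqref{eq:claim} and no earlier correction.

\medskip\noindent\textbf{Reserve prices from predictions.}
COAD is a second-price auction with eager personalized reserves \cite{dry,ppv}. Mu\~noz Medina and Vassilvitskii \cite{mv} analyze a prediction minus a constant offset as a price for one buyer. They observe that a tiny overprediction can lose the whole sale, which is the effect behind Example \ref{ex:simple}. Balcan, Prasad and Sandholm \cite{bps} compare revenue with welfare in terms of prediction error in much more general environments. Theorem \ref{thm:vanish} is a bound of the same type.

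\medskip\noindent\textbf{Conformal inference.}
The groupwise quantile \eqref{eq:S} is standard \cite{vovk} and is a special case of the method of Gibbs, Cherian and Cand\`es \cite{gibbs}. It is well known that marginal coverage implies neither coverage at each feature \cite{vovk,barber} nor coverage of selected units \cite{jc,jr}. Theorem \ref{thm:counter} turns this fact into a loss of revenue. Lei et al.\ \cite{lei} showed that independent errors and a consistent estimator give asymptotic conditional coverage. We use their idea in case (a) of Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

The revenue bound stated for COAD fails because the excluded bidders may be the valuable ones. Following the bidder with the largest conditional mean identifies the missing term and leads to short proofs of the bound under independent continuous errors, at small levels, and after recalibration. Our asymptotic statements fix $P$ and $m$, and the threshold $\alpha_0$ can be very small. They do not say how a platform should choose the level for a given sample size.

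\begin{thebibliography}{99}

\bibitem{bps} M.-F. Balcan, S. Prasad and T. Sandholm. Bicriteria multidimensional mechanism design with side information. arXiv:2302.14234, 2023.

\bibitem{barber} R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 10:455--482, 2021.

\bibitem{dry} P. Dhangwatnotai, T. Roughgarden and Q. Yan. Revenue maximization with a single sample. \emph{Games and Economic Behavior}, 91:318--333, 2015.

\bibitem{gibbs} I. Gibbs, J. J. Cherian and E. J. Cand\`es. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.

\bibitem{handai1} J. Han and X. Dai. Conformal online auction design. arXiv:2405.07038v1, 2024.

\bibitem{handai} J. Han and X. Dai. Online auction design using distribution-free uncertainty quantification with applications to e-commerce. Revised version of arXiv:2405.07038, accepted by the \emph{Journal of the American Statistical Association}.

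\bibitem{jc} Y. Jin and E. J. Cand\`es. Selection by prediction with conformal p-values. arXiv:2210.01408, 2022.

\bibitem{jr} Y. Jin and Z. Ren. Confidence on the focal: conformal prediction with selection-conditional coverage. arXiv:2403.03868, 2024.

\bibitem{lei} J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}, 113:1094--1111, 2018.

\bibitem{mv} A. Mu\~noz Medina and S. Vassilvitskii. Revenue optimization with approximate bid predictions. arXiv:1706.04732, 2017.

\bibitem{myerson} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem{ppv} R. Paes Leme, M. P\'al and S. Vassilvitskii. A field guide to personalized reserve prices. arXiv:1602.07720, 2016.

\bibitem{vovk} V. Vovk. Conditional validity of inductive conformal predictors. In \emph{Asian Conference on Machine Learning}, 2012.

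\end{thebibliography}

\appendix
\section*{Appendix}

Appendix \ref{app:dual} matches \eqref{eq:S} with the definition in \cite{handai}, and Appendix \ref{app:proofs} contains the proofs.

\section{Details of the Prediction Intervals}\label{app:dual}

The dual program in \cite[Appendix A]{handai} separates over item types. Let $S_1,\dots,S_{n'}$ be the scores of type $\tilde z$, and let $s$ be a trial score. The block for this type maximizes $\eta_0s+\sum_{j=1}^{n'}\eta_jS_j$ over $\eta\in[-\alpha,1-\alpha]^{n'+1}$ with $\sum_{j=0}^{n'}\eta_j=0$. The half-length is defined as the supremum of those $s$ for which the optimal $\eta_0$ is below $1-\alpha$.

The weights $\eta_j+\alpha$ lie in $[0,1]$ and sum to $\alpha(n'+1)$, so an optimum fills them in decreasing order of score. If $s$ differs from every $S_j$, then $\eta_0=1-\alpha$ exactly when $s$ is among the $\lfloor\alpha(n'+1)\rfloor$ largest of the $n'+1$ scores. This says that at least $n'+1-\lfloor\alpha(n'+1)\rfloor=k$ of the $S_j$ lie below $s$. The supremum is therefore \eqref{eq:S}.

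\section{Proofs of Main Results}\label{app:proofs}

Throughout, $J$ is the least index maximizing $\mu(x_i)$. We write $\mu_J$, $q_J$ and $\Delta_J$ for the values of $\mu$, $q$ and $\Delta_n$ at $x_J$.

\subsection{Proof of Proposition \ref{prop:cover}}

\begin{proof}
We have $n'/n\to P(z=\tilde z)>0$ in probability. Condition on the training data and on the item features of the calibration points. The $n'$ scores are then independent and have the same distribution function $F$ as the score of a new bidder. Moreover, $\P_*(v<r(x))\le1-F(S^*)$.

For $0<t<1-\alpha$, let $u=\inf\{s:F(s)\ge1-\alpha-t\}$. If $1-F(S^*)>\alpha+t$, then $S^*<u$, so at least $k\ge(1-\alpha)n'$ scores lie strictly below $u$. Each does so with probability at most $1-\alpha-t$. By Chebyshev's inequality this event has probability at most $1/(4n't^2)$, which proves the first claim.

Now let $\alpha=1/\log n$ and fix $t>0$. If $S^*>C+t$, then at least $n'-k+1=\lfloor\alpha(n'+1)\rfloor$ calibration points have $|\Delta_n|>t$. This threshold is of order $n/\log n$ with high probability. By Assumption \ref{a:est}, the unconditional expected number of such points is $O(n^{1-2\tau})$. Markov's inequality gives the second claim.
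\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

\begin{proof}
Take one item type, $H=6/\alpha$ and $\theta=\min\{1/2,\delta/(4m)\}$. Let $x\sim\mathrm{Bernoulli}(\alpha/2)$, $B\sim\mathrm{Bernoulli}(\theta)$ and $U\sim\mathrm{Unif}[0,\theta/2]$ be independent, and set
\[
v=x(H+B)+U,\qquad\text{so that}\qquad \eps=x(B-\theta)+U-\theta/4 .
\]
Then $0<C\le1$ and $W\ge\E v\ge H\alpha/2=3$.

Two events hold with high probability. First, $|\Delta_n|<\theta/4$ at both values of $x$, by Assumption \ref{a:est}. Second, at least $k$ calibration points have $x=0$, because $k/n\to1-\alpha<1-\alpha/2$. On these events, the points with $x=0$ have scores at most $\theta/2$. Hence $S^*\le\theta/2$ and $W-C-S^*\ge1$.

On the same events, a bidder with $x=1$ and $B=0$ has
\[
v-\hat\mu_n(x)=\eps-\Delta_n(x)<-\theta+\theta/4+\theta/4\le-S^*,
\]
so she does not qualify. Every qualified bidder therefore has $v_i\le\theta/2+(H+1)x_iB_i$. The price is at most the largest qualified value, so
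\[
R\le\frac\theta2+m(H+1)\frac{\alpha\theta}{2}\le4m\theta\le\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

\begin{proof}
The features determine $J$. Given all the features, bidder $J$ therefore qualifies with probability $q_J$, and \eqref{eq:price} gives $R\ge\E_*[r_Jq_J]$. Since $r_J\ge0$,
\[
r_Jq_J\ \ge\ (\mu_J-S^*-|\Delta_J|)\min\{q_J,\rho\}
\ \ge\ \rho(\mu_J-S^*)-|\Delta_J|-\mu_J(\rho-q_J)^+ .
\]
Bound each of the last two terms by its sum over all $m$ bidders, and take expectations. Finally, $\max_iv_i\le\mu_J+\max_i\eps_i$ gives $\E_*\mu_J\ge W-C+\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
In both cases $C>0$, so $\gamma>0$. Choose $K>0$ with $m\,\E_*(\mu(x)-K)^+\le\gamma/4$, and define $\alpha_0=\gamma/(4mK)$. Put $\rho=1-\alpha$. Lemma \ref{lem:key}, the inequality $\mu\le(\mu-K)^++K$ and \eqref{eq:delta} give
\[
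R-\rho(W-C-S^*)\ \ge\ \tfrac34\rho\gamma-mK\,\E_*(\rho-q(x))^+-\op .
\]
It suffices to show that $\E_*(\rho-q(x))^+\le\rho\alpha_0+\op$. The right side is then at least $\rho\gamma/2-\op$, which is positive with high probability. By Proposition \ref{prop:cover}, $\E_*q(x)\ge\rho-\op$.

In case (a), let $G$ be the distribution function of $\eps$ given $z=\tilde z$. Since $v\ge0$, a bidder qualifies exactly when $\eps\ge\Delta_n(x)-S^*$, so $q(x)=1-G(\Delta_n(x)-S^*)$. Put $q_0=1-G(-S^*)$. A continuous distribution function is uniformly continuous, so \eqref{eq:delta} gives $\E_*|q(x)-q_0|=\op$. Hence $q_0\ge\rho-\op$, and $\E_*(\rho-q(x))^+=\op$.

In case (b), the inequality $(\rho-q)^+\le\rho(1-q)$ gives $\E_*(\rho-q(x))^+\le\rho\alpha+\op$, and $\alpha\le\alpha_0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:all}}

\begin{proof}
We use the reverse Markov argument. The error is at most $C$ for a qualified bidder and is below $\Delta_n(x)-S^*$ otherwise. Its mean given $x$ is zero, so
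\[
0\le Cq(x)+(\Delta_n(x)-S^*)(1-q(x))\le(C+S^*)q(x)-S^*+|\Delta_n(x)| .
\]
For $\rho=S^*/(S^*+C)$ this yields $(\rho-q(x))^+\le\min\{1,|\Delta_n(x)|/C\}$. Thus, for every $K>0$,
\[
\E_*\big[\mu(x)(\rho-q(x))^+\big]\le\E_*(\mu(x)-K)^++\frac KC\,\E_*|\Delta_n(x)| .
\]
Letting $n\to\infty$ and then $K\to\infty$ shows that the left side is $\op$. Now apply Lemma \ref{lem:key} and \eqref{eq:delta}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vanish}}

\begin{proof}
Calibrate at level $1/\log n$, and let $Q$ be the event that all $m$ bidders qualify. Put
\[
L=\max\{C,S^*\},\qquad V=\max_iv_i,\qquad T=\max\big(\{\mu_J-L\}\cup\{v_i:i\ne J\}\big).
\]
Every value is at most $\mu_J+L$, and $v_J\ge\mu_J-L$. Hence $|T-\mu_J|\le L$ and $V=\max\{v_J,T\}$. On $Q$, the two bounds in \eqref{eq:price} and $r_J\ge\mu_J-L-|\Delta_J|$ give
\[
p\ \ge\ \min\{v_J,T\}-|\Delta_J|\ =\ V-|v_J-T|-|\Delta_J| .
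\]

Condition on all the features and on the values of the bidders other than $J$. Then $T-\mu_J$ is a fixed point of $[-L,L]$, while $\eps_J$ has mean zero and lies in $[-L,L]$. The conditional mean of $|\eps_J-t|$ is convex in $t$ and equals $L$ at $t=\pm L$, so it is at most $L$ at $t=T-\mu_J$. Therefore $\E_*|v_J-T|\le L$. Since $p\ge0$ outside $Q$,
\[
R^\circ\ \ge\ W-L-m\,\E_*|\Delta_n(x)|-\E_*[V\mathbf 1_{Q^c}] .
\]
Proposition \ref{prop:cover} gives $L=C+\op$ and, by a union bound, $\P_*(Q^c)=\op$. For every $K>0$ we have $\E_*[V\mathbf 1_{Q^c}]\le\E_*(V-K)^++K\,\P_*(Q^c)$, so this term is $\op$ as well. With \eqref{eq:delta}, this proves the first claim.

If $W\le C$, the second claim follows from $R^\circ\ge0$. If $W>C$, the $\op$ term is smaller than $\alpha(W-C)$ with high probability, and then $R^\circ\ge(1-\alpha)(W-C)$.
\end{proof}

\end{document}
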